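# Anderson acceleration with angle filtering converges for noncontractive operators, uniformly in the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration with the angle filter of Pollock and Rebholz is shown to converge locally without any assumption of contractivity, of bounded coefficients, or of a small optimization gain. The result holds at every nondegenerate fixed point with compact derivative in a Hilbert space. One neighborhood of convergence serves for all sufficiently large depths, including adaptive and unlimited depth, and it does not depend on the dimension. The convergence factor is explicit. For large depth it is proportional to the filter threshold, and this dependence is sharp. The original filtered method has this property when 1 lies outside the numerical range of the derivative, and can otherwise break down. A second angle test, which needs no evaluation of the operator, removes that restriction. Slowly decreasing thresholds give superlinear convergence. The theory applies to the Picard iteration for the steady Navier–Stokes equations at any Reynolds number.

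## 1. Introduction

Anderson acceleration (AA) [1] speeds up a fixed-point iteration $x\mapsto g(x)$ by combining stored values of $g$, with weights taken from a least-squares problem for the stored residuals. For nonlinear partial differential equations it often produces convergence where the underlying iteration has none.

The convergence theory has concentrated on contractions. Toth and Kelley [17] proved local convergence when the weights stay bounded. Evans, Pollock, Rebholz and Xiao [5] showed that the first-order term of the residual is scaled by the gain $\theta_k$ of the least-squares problem. Restarted and adaptive-depth variants were analyzed in [3], and global convergence for contractions in [15]. Lerman and Zhang [10] proved local rates with capped weights, and showed that without the cap some choices of minimizer diverge from arbitrarily close starting points. For linear problems, full-depth AA follows GMRES until the latter stagnates [14, 18].

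Pollock and Rebholz [12] extended the one-step estimates to noncontractive operators. They replaced the bound on the weights by an enforceable condition: each column of the least-squares matrix must make an angle of sine at least $c_s$ with the newer columns. Columns that fail are deleted. This *angle filter* was developed further in [13], and related filters appear in [8]. One-step estimates for nonlinear GMRES in the noncontractive setting are given in [9].

Two questions are left open by [12]. First, its estimates imply convergence for a noncontractive operator only if the gains are assumed to be small. Second, its constants grow exponentially with the depth. Yet in the Navier–Stokes experiment of [12] at Reynolds number 2500, depths up to 50 fail, depth 100 succeeds, and unlimited depth is best.

This paper answers both questions locally for the filtered method. Let $M=g'(x^*)$ be compact, with singular values $\kappa=s_1\ge s_2\ge\cdots$, and let $\sigma=\|(I-M)^{-1}\|^{-1}$. Theorem 5.1 gives R-linear convergence with factor

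$$
q=\frac{2(1+2\kappa)}{\sigma\eta}\,\max\Big\{\kappa c_s,\ (s_1\cdots s_m)^{1/m}\Big\},
$$

provided $q<1$, for every sequence of depths $m\le m_k\le\infty$. The neighborhood of convergence is the same for all such sequences. However large $\kappa$ is, $q$ can be made arbitrarily small. The constant $\eta$ belongs to an additional test against stagnation and may be taken as $1/2$. Corollary 5.3 determines exactly when this test can be omitted. No earlier result appears to give convergence of the filtered method in this generality, or on a neighborhood independent of both depth and dimension.

The proof has three ingredients.

1. A large least-squares residual forces the next column away from the span of the stored ones.
2. The volume spanned by the stored columns limits how often this can happen, even though columns are continually deleted.
3. The exponentially large coefficients multiply only the nonlinear errors of the newest columns, and those errors are small enough to compensate.

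Several of the tools have precedents. Products of singular values govern GMRES for compact perturbations of the identity [11]. Products of distances are bounded through determinants in the analysis of greedy algorithms [4]. Linear independence is maintained in the stable secant methods of [2, 6, 7]. The stagnation test is in the spirit of Sleijpen and van der Vorst [16], who give up a little residual minimization in BiCGstab to avoid near-breakdown.

Section 2 states the assumptions and the algorithm. Section 3 expands the residual, and Section 4 proves the volume estimate. The convergence theorems are in Section 5. Section 6 treats sharpness and the Navier–Stokes equations. An appendix contains the proof of a lemma on the stagnation test.

## 2. Problem setting and preliminaries

Let $X$ be a real Hilbert space of finite or infinite dimension.

**Assumption 2.1.** The map $g$ is defined on the closed ball of radius $R$ about a fixed point $x^*$. There are a linear operator $M$ and constants $\hat\kappa,\sigma>0$ such that:

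1. $\|g(x)-g(y)-M(x-y)\|\le\hat\kappa\max\{\|x-x^*\|,\|y-x^*\|\}\,\|x-y\|$ on that ball.
2. $\|(I-M)z\|\ge\sigma\|z\|$ for all $z\in X$.
3. $M$ is compact, and its singular values are bounded by a sequence $s_1\ge s_2\ge\cdots$ that tends to zero, with $\kappa:=s_1>0$.

The first condition holds with $M=g'(x^*)$ if $g'$ is $\hat\kappa$-Lipschitz. The third is no restriction in finite dimensions. For a family of discretizations, a common sequence $(s_j)$ will give common constants.

Write $A=M-I$, $f(x)=g(x)-x$, and $\bar s_d=(s_1\cdots s_d)^{1/d}$. The sequence $\bar s_d$ is nonincreasing and tends to zero, and $\sigma\le\|A\|\le1+\kappa$. On the closed ball $\mathcal B$ of radius $\min\{R,\sigma/(2\hat\kappa)\}$ about $x^*$,

$$
\tfrac{\sigma}{2}\|x-y\|\le\|f(x)-f(y)\|\le L\|x-y\|,\qquad L:=2(1+\kappa). \tag{2.1}
$$

Residuals and differences are denoted by

$$
w_k=f(x_k),\qquad e_k=x_k-x_{k-1},\qquad v_k=w_k-w_{k-1}.
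$$

The index of $w_k$ is one less than in [12].

**Algorithm 2.2 (Filtered Anderson iteration).** The parameters are thresholds $1>c_s=c_1\ge c_2\ge\cdots>0$, depths $m_k\in\{1,2,\dots,\infty\}$, and $0<\eta\le1/2$.

Step 0: Choose $x_0$ and $x_1\ne x_0$, normally $x_1=g(x_0)$. Set $J_0=\emptyset$.

Step $k$, for $k=1,2,\dots$:

- **[a]** Compute $w_k$, and stop if $w_k=0$.
- **[b]** Let $J$ consist of the $m_k$ largest elements of $J_{k-1}\cup\{k\}$, or all of them if there are fewer. Set
$$
J_k=\big\{j\in J:\ \operatorname{dist}\big(v_j,\operatorname{span}\{v_i:i\in J,\ i>j\}\big)\ge c_j\|v_j\|\big\}.
$$
Let $E_k$ and $F_k$ have the columns $e_j$ and $v_j$, $j\in J_k$.
- **[c]** Let $\hat w_k$ be the element of least norm in $w_k+\operatorname{Range}F_k$.
- **[d]** If $\operatorname{dist}(\hat w_k,\operatorname{Range}E_k)\ge\eta\|\hat w_k\|$, set $w_k^\alpha=\hat w_k$. Otherwise let $u$ be a unit vector of $\operatorname{Range}F_k$ farthest from $\operatorname{Range}E_k$. Set $w_k^\alpha=\hat w_k\pm\|\hat w_k\|u$, with the sign that gives the larger distance from $\operatorname{Range}E_k$.
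- **[e]** Write $w_k^\alpha=w_k-F_k\gamma^k$, and set $x_{k+1}=x_k-E_k\gamma^k+w_k^\alpha$.

The gain is $\theta_k=\|\hat w_k\|/\|w_k\|$. The number of retained columns is $d_k=|J_k|$. Note that $k\in J_k$ and $d_k\le d_{k-1}+1$.

**Remark 2.3.** With $c_j=c_s$, and with [d] replaced by $w_k^\alpha=\hat w_k$, this is undamped AA with the filter of [12, Section 5.1.3], where deleted columns stay deleted. It will be called the *original method*. The distances in [b] are the diagonal entries of a QR factorization with the newest column first. Step [d] needs a QR factorization of $E_k$ and, if the test fails, a singular value decomposition of order $d_k$. It changes only the coefficients $\gamma^k$.

The next lemma is proved in the appendix.

**Lemma 2.4.** If $F_k$ has full column rank, then

$$
\|w_k^\alpha\|\le\sqrt2\,\|w_k\|,\qquad \|F_k\gamma^k\|\le\sqrt2\,\|w_k\|,\qquad \operatorname{dist}(w_k^\alpha,\operatorname{Range}E_k)\ge\eta\|w_k^\alpha\|.
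$$

The volume $\operatorname{vol}(z_1,\dots,z_d)$ is the square root of the Gram determinant, or equivalently the norm of $z_1\wedge\dots\wedge z_d$. The empty family has volume 1. The volume is independent of the ordering, and it satisfies the standard relations

$$
\operatorname{vol}(z_1,\dots,z_d)=\prod_{i=1}^d\operatorname{dist}\big(z_i,\operatorname{span}\{z_1,\dots,z_{i-1}\}\big)\le\prod_{i=1}^d\|z_i\|, \tag{2.2}
$$

$$
\operatorname{vol}(Mz_1,\dots,Mz_d)\le\bar s_d^{\,d}\,\operatorname{vol}(z_1,\dots,z_d). \tag{2.3}
$$

## 3. Expansion of the residual

Throughout this section $x_0,\dots,x_k\in\mathcal B$ and $e_1,\dots,e_k\ne0$. By (2.1), the vectors $v_1,\dots,v_k$ are then nonzero.

The first lemma plays the role of [12, Lemma 5.3]. What matters below is that its exponent is $d_j$, the number of columns present when column $j$ was created. This exponent does not grow with $k$.

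**Lemma 3.1.** The columns of $F_k$ are linearly independent. For every coefficient vector $\gamma$ and every $j\in J_k$,

$$
|\gamma_j|\,\|v_j\|\le c_j^{-d_j}\operatorname{dist}\big(F_k\gamma,\operatorname{span}\{v_i:i\in J_k,\ i>j\}\big).
$$

*Proof.* Deleting columns can only increase the distances in [b]. Each retained $v_i$ therefore has distance at least $c_i\|v_i\|$ from the span of the newer retained columns. This gives independence.

Let $P$ project orthogonally onto the complement of the span in the statement. Let $I=\{i\in J_k:i\le j\}$. Then $I\subset J_j$, so $|I|\le d_j$. Apply (2.2), newest column first, and use $c_i\ge c_j$ for $i\in I$:

$$
\operatorname{vol}(Pv_i:i\in I)\ge c_j^{d_j}\prod_{i\in I}\|v_i\|.
$$

Replacing $Pv_j$ by $PF_k\gamma=\sum_{i\in I}\gamma_iPv_i$ multiplies this volume by $|\gamma_j|$. By (2.2), the resulting volume is at most $\|PF_k\gamma\|\prod_{i\in I\setminus\{j\}}\|v_i\|$. Comparing the two bounds proves the claim. ∎

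Define the nonlinear error of column $j$, and its weighted size, by

$$
n_j=v_j-Ae_j,\qquad \chi_j=c_j^{-d_j}\frac{\|n_j\|}{\|v_j\|},\qquad \Omega_k=\sum_{j=1}^k\chi_j .
$$

Let $\rho_j=\max\{\|x_j-x^*\|,\|x_{j-1}-x^*\|\}$. Assumption 2.1 and (2.1) give

$$
\|n_j\|\le\hat\kappa\rho_j\|e_j\|,\qquad \chi_j\le\frac{2\hat\kappa}{\sigma}\,\rho_j\,c_j^{-d_j}. \tag{3.1}
$$

By Lemma 3.1, the matrix $N_k=F_k-AE_k$ satisfies

$$
\|N_k\gamma\|\le\Omega_k\|F_k\gamma\|\quad\text{for all }\gamma. \tag{3.2}
$$

**Lemma 3.2.** Suppose $w_k\ne0$ and $\Omega_k\le1/2$. Then $0<\|e_{k+1}\|\le C_0\|w_k\|$, where $C_0=\sqrt2(1+2/\sigma)$. If also $x_{k+1}\in\mathcal B$, then $\xi_k:=N_k\gamma^k+n_{k+1}$ satisfies

$$
w_{k+1}=Mw_k^\alpha+\xi_k,\qquad v_{k+1}=Aw_k^\alpha-F_k\gamma^k+\xi_k, \tag{3.3}
$$

$$
\|\xi_k\|\le\big(\sqrt2\,\Omega_k+\hat\kappa C_0\rho_{k+1}\big)\|w_k\|, \tag{3.4}
$$

and

$$
\big(\sigma\eta-(1+\kappa)\Omega_k\big)\|w_k^\alpha\|\le\operatorname{dist}(v_{k+1},\operatorname{Range}F_k)+\|\xi_k\|. \tag{3.5}
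$$

*Proof.* By (3.2),

$$
\tfrac12\|F_k\gamma^k\|\le\|AE_k\gamma^k\|\le\tfrac32\|F_k\gamma^k\|.
$$

Since $e_{k+1}=w_k^\alpha-E_k\gamma^k$, Lemma 2.4 gives the upper bound on $\|e_{k+1}\|$. If $w_k^\alpha\ne0$, then $w_k^\alpha\notin\operatorname{Range}E_k$, so $e_{k+1}\neq0$. If $w_k^\alpha=0$, then $F_k\gamma^k=w_k\ne0$, so $e_{k+1}=-E_k\gamma^k\ne0$.

Substituting the formula for $e_{k+1}$ into $v_{k+1}=Ae_{k+1}+n_{k+1}$ gives the second identity in (3.3). Adding $w_k=w_k^\alpha+F_k\gamma^k$ gives the first. The bound (3.4) follows from (3.1), (3.2) and Lemma 2.4.

Finally, let $F_k\gamma$ be the orthogonal projection of $Aw_k^\alpha$ onto $\operatorname{Range}F_k$. Then $\|F_k\gamma\|\le(1+\kappa)\|w_k^\alpha\|$, and

$$
\operatorname{dist}(Aw_k^\alpha,\operatorname{Range}F_k)=\|A(w_k^\alpha-E_k\gamma)-N_k\gamma\|\ge\big(\sigma\eta-(1+\kappa)\Omega_k\big)\|w_k^\alpha\|.
$$

Together with (3.3), this proves (3.5). ∎

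Inequality (3.5) bounds the outcome of the optimization by the distance of the next column from the current ones. It remains to show that these distances are small on average.

## 4. A volume estimate for the filter

The following lemma concerns only step [b]. It holds for any sequence of nonzero vectors $v_j$. The distances are truncated from below at a level $\varepsilon_0$, because an extremely small distance need not give an equally small residual in a nonlinear problem.

**Lemma 4.1.** Let $J_1,\dots,J_K$ be generated by step [b]. Fix $j_0\le K$, and for $j_0\le j\le K$ let $z_j$ be a positive multiple of $v_j$. Let $0<\mu\le B$ and $0<\lambda\le1$, and let $1\le m\le p$ be integers. Assume:

1. $m_j\ge m$, $\|z_j\|\le B$ and $c_j\|z_j\|\le\mu$ for $j_0\le j\le K$.
2. Any $d$ of the vectors $z_j$ have volume at most $\mu^d$ if $m\le d<p$, and at most $(\lambda\mu)^p$ if $d=p$.

Set

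$$
\delta_j=\operatorname{dist}\big(z_j,\operatorname{span}\{z_i:i\in J_{j-1},\ i\ge j_0\}\big),\qquad \varepsilon_0=\mu\Big(\frac{\lambda\mu}{B}\Big)^p .
$$

Then

$$
\prod_{j=j_0}^K\max\{\delta_j,\varepsilon_0\}\le C_1\,\mu^{K-j_0+1}\,\lambda^{d_K-j_0+1},\qquad C_1=\Big(\frac{B}{\lambda^2\mu}\Big)^p. \tag{4.1}
$$

*Proof.* Divide $\{j_0,\dots,K\}$ into consecutive blocks as follows. For a block starting at $i_0$, put $I_j=\{i\in J_j:i\ge i_0\}$, so that $I_{i_0-1}=\emptyset$. The block ends at the first $j\ge i_0$ at which one of the following holds. Its type is the first case that applies.

- (A) $\delta_j<\varepsilon_0$.
- (B) $|I_j|=p$.
- (C) $j<K$ and $|I_j|\ge m_{j+1}$.
- (D) $j=K$.

For every $j$ in the block, $|I_j|\le p$ and $|I_{j-1}|+1\le m_j$. The indices in $I_{j-1}\cup\{j\}$ are the newest ones at step $j$, so the depth limit removes none of them.

Write $V(I)=\operatorname{vol}(z_i:i\in I)$. Formula (2.2), with $z_j$ placed last, gives

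$$
V(I_{j-1}\cup\{j\})\ge\delta_j\,V(I_{j-1}).
$$

Now evaluate the same volume by (2.2) with the newest vector first. Up to the scaling of the columns, its factors are exactly the distances tested in [b]. A deleted index $i$ contributes a factor smaller than $c_i\|z_i\|\le\mu$. The factors of the retained indices have product at most $V(I_j)$, since deletion only increases distances. Hence

$$
V(I_{j-1}\cup\{j\})\le\mu^{|I_{j-1}|+1-|I_j|}\,V(I_j).
$$

By induction, every $j$ in the block satisfies

$$
\prod_{i=i_0}^j\delta_i\le\mu^{\,j-i_0+1}\,\frac{V(I_j)}{\mu^{|I_j|}}. \tag{4.2}
$$

The last fraction is always at most $(B/\mu)^p$.

Consider the contribution of a block of length $\ell$ to the left side of (4.1).

- For type (A), apply (4.2) to the first $\ell-1$ indices. The contribution is at most $\mu^{\ell-1}(B/\mu)^p\varepsilon_0=\mu^\ell\lambda^p$.
- For type (B), it is at most $\mu^\ell\lambda^p$ by the second hypothesis.
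- For type (C), $m\le|I_j|<p$, so it is at most $\mu^\ell$.
- For type (D), which occurs at most once, it is at most $\mu^\ell(B/\mu)^p$.

If there are $t$ blocks of types (A) and (B), the whole product is therefore at most

$$
(B/\mu)^p\,\mu^{K-j_0+1}\,\lambda^{pt}. \tag{4.3}
$$

Each block contains at most $p$ elements of $J_K$. At the step after a block of type (C) ends, the depth limit removes every index older than that block. Thus $J_K$ meets at most one block of type (C). It follows that $d_K\le(j_0-1)+p(t+2)$. Substituting this into (4.3) gives (4.1). ∎

## 5. Convergence for general depths

**Theorem 5.1.** Let Assumption 2.1 hold, and use the constant threshold $c_j=c_s$. Suppose that $c_s$ and the integer $m\ge1$ satisfy

$$
q:=\frac{2(1+2\kappa)}{\sigma\eta}\max\{\kappa c_s,\ \bar s_m\}<1. \tag{5.1}
$$

There are constants $r,C>0$, depending only on $R,\hat\kappa,\sigma,(s_j),c_s,\eta$ and $m$, with the following property. Let

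$$
\rho:=\max\{\|x_0-x^*\|,\|x_1-x^*\|\}\le r,
$$

and let the depths $m\le m_k\le\infty$ be chosen in any way, possibly adaptively. Then Algorithm 2.2 is well defined, its iterates remain in $\mathcal B$, and

$$
\|w_k\|\le C\rho\,q^k\,c_s^{\,d_k} \tag{5.2}
$$

until termination. In particular, the iteration stops at $x^*$ or converges to $x^*$ R-linearly with factor at most $q$.

**Remark 5.2.** Condition (5.1) holds for all sufficiently small $c_s$ and large $m$. For unlimited depth one may choose $m$ with $\bar s_m\le\kappa c_s$, and then

$$
q=\frac{2\kappa(1+2\kappa)}{\sigma\eta}\,c_s .
$$

The additional factor $c_s^{d_k}$ in (5.2) cancels the growth in Lemma 3.1. This cancellation makes $r$ independent of the depths.

*Proof of Theorem 5.1.* **Step 1: constants.** Put

$$
\mu_0=\max\{\kappa c_s,\bar s_m\},\qquad \mu=\tfrac43\mu_0,\qquad B=\tfrac43\kappa,\qquad \lambda=c_s.
$$

Choose $p\ge m$ with $\bar s_p\le c_s\mu_0$, and let $\varepsilon_0$ and $C_1$ be as in Lemma 4.1. Fix $\varepsilon>0$ such that

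$$
\varepsilon\le\min\Big\{\frac\kappa3,\ \frac{\sigma\eta}{4(2+\kappa)},\ \frac{\varepsilon_0}{B}\Big\},\qquad (\kappa+\varepsilon)^d-\kappa^d\le\tfrac14(c_s\mu)^d\quad(1\le d\le p). \tag{5.3}
$$

In particular $\varepsilon\le1/8$. Call step $k$ *accurate* if

$$
w_k\ne0,\qquad x_0,\dots,x_{k+1}\in\mathcal B,\qquad \Omega_k\le\varepsilon,\qquad \|\xi_k\|\le\varepsilon^2\|w_k\|.
$$

**Step 2: if steps $1,\dots,K$ are accurate, then (5.2) holds for $k\le K+1$.** By Lemma 3.2, all differences $e_1,\dots,e_{K+1}$ are nonzero. For $1\le k\le K$ define

$$
a_k=\max\{\|w_k^\alpha\|,\ \varepsilon\|w_k\|\}>0.
$$

Lemma 2.4 and (3.3) give

$$
\|\xi_k\|\le\varepsilon a_k,\qquad \|w_{k+1}\|\le Ba_k,\qquad a_k\le\sqrt2\,\|w_k\|. \tag{5.4}
$$

Since $\sqrt2B\le2\kappa$, it follows that $a_k\le2\kappa a_{k-1}$ for $2\le k\le K$. For these $k$ set

$$
z_{k+1}=\frac{v_{k+1}}{(1+2\kappa)a_{k-1}}=\frac{M(w_k^\alpha-w_{k-1}^\alpha)+(\xi_k-\xi_{k-1})}{(1+2\kappa)a_{k-1}}.
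$$

Each $z_j$ thus has the form $Mu_j+\zeta_j$, with $\|u_j\|\le1$ and $\|\zeta_j\|\le\varepsilon$. Hence $\|z_j\|\le B$ and $c_j\|z_j\|\le\mu$.

Expanding the exterior product and using (2.3) shows that any $d$ of these vectors have volume at most

$$
\bar s_d^{\,d}+(\kappa+\varepsilon)^d-\kappa^d.
$$

Here $\bar s_d^{\,d}\le\frac34\mu^d$ for $d\ge m$, and $\bar s_p^{\,p}\le\frac34(c_s\mu)^p$. By (5.3), the hypotheses of Lemma 4.1 hold with $j_0=3$.

Let $2\le k\le K$. If $a_k=\|w_k^\alpha\|$, then (3.5) and (5.3) give

$$
\tfrac34\sigma\eta\,a_k\le\operatorname{dist}(v_{k+1},\operatorname{Range}F_k)\le(1+2\kappa)\,a_{k-1}\,\delta_{k+1}.
$$

Otherwise $a_k=\varepsilon\|w_k\|\le\varepsilon Ba_{k-1}\le\varepsilon_0a_{k-1}$. In both cases

$$
\frac{a_k}{a_{k-1}}\le\Lambda\max\{\delta_{k+1},\varepsilon_0\},\qquad \Lambda:=\frac{4(1+2\kappa)}{3\sigma\eta}\ge1 .
$$

Note that $\Lambda\mu\le q$. Multiply these inequalities and apply Lemma 4.1. Whenever $1\le k\le K$ and $w_{k+1}\ne0$, this yields

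$$
a_k\le a_1\,C_1\,q^{k-1}c_s^{\,d_{k+1}-2}.
$$

The case $k=1$ is immediate from $d_2\le2$.

By (2.1), $\|w_0\|,\|w_1\|\le L\rho$. Together with (5.4), this proves (5.2) for $k\le K+1$, with

$$
C=\frac{L\,C_1\max\{1,2\kappa\}}{(qc_s)^2}.
$$

**Step 3: every step is accurate if $r$ is small.** Take $r$ no larger than the radius of $\mathcal B$. Suppose that steps $1,\dots,k-1$ are accurate and $w_k\ne0$. Then (5.2) holds for $w_0,\dots,w_k$. Since $d_{j-1}\ge d_j-1$, inequality (2.1) gives

$$
\rho_j\le\frac{2C\rho}{\sigma}\,q^{j-1}c_s^{\,d_j-1}\qquad(1\le j\le k).
$$

Therefore, by (3.1),

$$
\Omega_k\le\frac{4\hat\kappa C\rho}{\sigma^2qc_s}\sum_{j=1}^kq^j\Big(\frac{c_s}{c_j}\Big)^{d_j}. \tag{5.5}
$$

For constant thresholds the sum is at most $1/(1-q)$, whatever the depths are. Thus $\Omega_k\le C'\rho$, with $C'$ independent of $k$ and of the depths.

If $C'r\le1/2$, Lemma 3.2 applies and gives $\rho_{k+1}\le(2/\sigma+C_0)C\rho$. For small $r$ this places $x_{k+1}$ in $\mathcal B$. Then (3.4) gives $\|\xi_k\|\le C''\rho\|w_k\|$, with $C''$ also independent of $k$ and of the depths. Choose $r$ so that in addition $C'r\le\varepsilon$ and $C''r\le\varepsilon^2$. Step $k$ is then accurate, which completes the induction. ∎

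The next result identifies the derivatives for which step [d] is unnecessary. Its condition holds, for example, whenever $(Mz,z)<\|z\|^2$ for all $z\ne0$, and it places no bound on $\|M\|$.

**Corollary 5.3.** Let Assumption 2.1 hold.

1. Suppose $(Mz,z)\ne\|z\|^2$ for all $z\ne0$. Then
$$
\eta_0:=\inf_{z\ne0}\frac{|(Az,z)|}{\|Az\|\,\|z\|}>0,
$$
and Theorem 5.1 holds for the original method, with $\eta=\eta_0/2$ in (5.1).
2. Otherwise, for $g(x)=Mx$ there are points $x_0$ arbitrarily close to $0$ such that the original method, with $x_1=g(x_0)$, breaks down with $x_2=x_1$ and $w_1\ne0$. This holds for all depths and thresholds.

*Proof.* In the first case the form $(Az,z)$ has a constant sign on $X\setminus\{0\}$. The self-adjoint part of $A$ is therefore semidefinite and injective. It is a compact perturbation of $-I$, so it is invertible, and hence uniformly definite. Thus $\eta_0>0$.

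Run Algorithm 2.2 with $\eta=\eta_0/2$, and decrease $r$ so that (5.5) gives $\Omega_k\le\eta_0/4$. It suffices to show that the test in [d] always passes. Let $e=E_k\gamma$ be the orthogonal projection of $\hat w_k$ onto $\operatorname{Range}E_k$. The test passes if $e=0$. Otherwise (3.2) gives

$$
|(e,F_k\gamma)|\ge\big(\eta_0(1-\Omega_k)-\Omega_k\big)\|e\|\,\|F_k\gamma\|\ge\eta\,\|e\|\,\|F_k\gamma\|>0.
$$

Since $F_k\gamma\perp\hat w_k$, the left side is at most $|\sin(e,\hat w_k)|\,\|e\|\,\|F_k\gamma\|$. Hence $|\sin(e,\hat w_k)|\ge\eta$, which is the test.

The second case is the familiar stagnation of GMRES [14, 18]. Take $z\ne0$ with $(Az,z)=0$, and set $x_0=tA^{-1}z$ for any $t\ne0$. Then $v_1=Aw_0\perp w_0$. It follows that $w_1=w_0+v_1\ne0$, $\hat w_1=w_0$ and $\gamma^1=1$. Therefore $x_2=x_0+w_0=x_1$. ∎

Letting the thresholds tend to zero gives superlinear convergence. This is not immediate from Theorem 5.1, because an inaccurate early column may be retained forever.

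**Theorem 5.4.** Let Assumption 2.1 and (5.1) hold. Fix thresholds $c_k\downarrow0$ with $c_1=c_s$, and finite depths $m_k\ge m$, such that

$$
m_k\to\infty,\qquad m_k\log(1/c_k)=o(k).
$$

One example is $c_k=c_s/k$ and $m_k=m+\lceil\sqrt k\,\rceil$. Then the conclusion of Theorem 5.1 holds, with $r$ depending also on these sequences. Moreover, the iteration either terminates or satisfies $\|w_k\|^{1/k}\to0$.

*Proof.* Steps 1 and 2 above use only $c_j\le c_s$. The sum in (5.5) stays bounded, because $d_j\le m_j$ and $c_j^{-m_j}=e^{o(j)}$. The proof of Theorem 5.1 therefore applies. Assume that the iteration does not terminate. Then

$$
\sum_{j\ge1}\chi_j\le\varepsilon,\qquad \rho_j\to0,\qquad \|w_{k+1}\|\le2\kappa\|w_k\|\quad(k\ge1).
$$

*Compactness.* By (3.3), $w_{k+1}/\|w_k\|$ is the sum of three terms.

- The term $Mw_k^\alpha/\|w_k\|$ lies in the image of a fixed ball under $M$.
- By Lemmas 2.4 and 3.1, $N_k\gamma^k/\|w_k\|$ lies in $\{\sum_jt_jy_j:|t_j|\le\sqrt2\}$, where $y_j=c_j^{-d_j}n_j/\|v_j\|$. This set is compact, because $\sum_j\|y_j\|=\sum_j\chi_j<\infty$.
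- The term $n_{k+1}/\|w_k\|$ tends to zero.

Hence the vectors $w_{k+1}/\|w_k\|$ form a relatively compact set. So do the vectors $z_j:=v_j/\|w_{j-2}\|$, $j\ge3$. Let $B\ge1$ now denote a bound for their norms.

Fix any $\mu\in(0,1)$. All $z_j$ lie within $\mu/4$ of a subspace of some finite dimension $n$. Split each $z_j$ orthogonally along this subspace and expand the exterior product. For all sufficiently large $p$, any $p$ of the $z_j$ have volume at most

$$
2^pB^n(\mu/4)^{p-n}\le\mu^p.
$$

Fix such a $p$. For every sufficiently large $j_0$, Lemma 4.1 applies with $\lambda=1$ and with $p$ in place of $m$. Its constant $\varepsilon_0$ does not depend on $j_0$.

*The early columns.* For $k+1\ge j_0$ let

$$
S_k=\operatorname{span}\{v_i:i\in J_k,\ i\ge j_0\},\qquad D_k=\operatorname{dist}(v_{k+1},S_k)=\delta_{k+1}\|w_{k-1}\|.
$$

Apply Lemma 3.1 separately to the indices below $j_0$ and to the others. This gives

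$$
\|\xi_k\|\le\varepsilon\operatorname{dist}(F_k\gamma^k,S_k)+\tau\|w_k\|,\qquad \tau:=\sqrt2\sum_{j\ge j_0}\chi_j+\hat\kappa C_0\sup_{j\ge j_0}\rho_j .
$$

By (3.3) and (3.5),

$$
\operatorname{dist}(F_k\gamma^k,S_k)\le D_k+\|\xi_k\|+(1+\kappa)\|w_k^\alpha\|,\qquad \tfrac34\sigma\eta\|w_k^\alpha\|\le D_k+\|\xi_k\|.
$$

Condition (5.3) implies $\varepsilon\big(1+4(1+\kappa)/(3\sigma\eta)\big)\le1/2$. Therefore $\|\xi_k\|\le D_k+2\tau\|w_k\|$. Using (3.3) once more,

$$
\|w_{k+1}\|\le C_2\big(D_k+\tau\|w_k\|\big),
$$

where $C_2$ depends only on $\kappa,\sigma,\eta$.

Since $\tau\to0$ as $j_0\to\infty$, one may choose $j_0$ with $2\kappa\tau\le\varepsilon_0$. Then

$$
\frac{\|w_j\|}{\|w_{j-2}\|}\le2C_2\max\{\delta_j,\varepsilon_0\}\qquad(j\ge j_0).
$$

Multiplying these inequalities and applying Lemma 4.1 gives

$$
\|w_K\|^2\le2\kappa\|w_K\|\,\|w_{K-1}\|=O\big((2C_2\mu)^K\big).
$$

As $\mu$ was arbitrary, the theorem follows. ∎

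**Remark 5.5.** An implementation may instead rebuild $F_k$ from the latest $m$ differences at every step, and then filter it. For fixed $m$ and $c_s$, this version satisfies $\|w_k\|\le C\rho q^k$ locally, provided (5.1) holds with $c_s^{1/m}$ in place of $c_s$.

Indeed, Lemma 3.1 then holds with exponent $m$. In Lemma 4.1 take $p=m$ and $\lambda=1$, and replace (C) by the first deletion of an index of the block. All indices of the block are retained until that moment. A block of length $\ell\le m$ that ends this way therefore has $\prod\delta_j\le c_sB^\ell\le(c_s^{1/m}B)^\ell$. The proof of Theorem 5.1 goes through, with $\Omega_k$ bounded by a constant times $\rho\,c_s^{-m}/(1-q)$.

### 5.1. Consequences for the choice of parameters

Near a solution, the depth only needs a lower bound. The two-phase and logarithmic depth rules of [12] are covered whenever their smallest depth satisfies (5.1), and they need no upper cutoff. With no depth limit at all, (5.2) gives

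$$
d_k\le\frac{\log(C\rho/\|w_k\|)}{\log(1/c_s)}.
$$

The retained depth thus obeys a logarithmic bound automatically, with the base set by the threshold.

Once $\bar s_m\le\kappa c_s$, the guaranteed rate is determined by the threshold. Lowering $c_s$ improves that rate, but it also shrinks the neighborhood that the proof provides.

## 6. Examples

### 6.1. The dependence on the threshold is sharp

The following example uses the freedom in the choice of $x_1$ allowed by Theorem 5.1.

**Proposition 6.1.** Let $\kappa>0$ and $0<c_s<1$. There is a linear map $g(x)=Mx$ on $\mathbb R^2$, with $\|M\|=\kappa$ and $(Mz,z)\le0$ for all $z$, that has the following property. For some starting pairs arbitrarily close to $0$, and for all depths, the original method satisfies

$$
\|w_k\|=a^k\|w_0\|,\qquad\text{where } a>0 \text{ and } a(1+a)\ge\kappa c_s/2 .
$$

If $\kappa\le1$, Algorithm 2.2 with constant threshold produces the same iterates.

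*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Choose $\phi\in(0,\pi/2)$ with $\sin\phi=c_s/2$, and $a>0$ with $a|1+ae^{i\phi}|=\kappa\sin\phi$. Set $\zeta=-ae^{i\phi}$, and let $M$ be multiplication by

$$
\omega=\frac{\zeta^2(1-\bar\zeta)}{i\operatorname{Im}\zeta}=\frac{ia\,(e^{2i\phi}+ae^{i\phi})}{\sin\phi}.
$$

Then $|\omega|=\kappa$ and $\operatorname{Re}\omega=-a(2\cos\phi+a)<0$. Take any $x_0\ne0$, and $x_1=\zeta x_0$.

Suppose $w_j=\zeta^jw_0$ for $j\le k$. Consecutive columns make an angle of sine $c_s/2$, so $J_k=\{k\}$. The point of least norm on the line through $w_{k-1}$ and $w_k$ is

$$
\hat w_k=\frac{i\operatorname{Im}\zeta}{1-\bar\zeta}\,w_{k-1}.
$$

Hence $w_{k+1}=\omega\hat w_k=\zeta^2w_{k-1}$, which completes the induction.

Finally, $\hat w_k\perp(\omega-1)e_k$. The sine tested in [d] is therefore $(1-\operatorname{Re}\omega)/|1-\omega|$. This is at least $1/(1+\kappa)$, so the test passes when $\kappa\le1$. ∎

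For $\kappa=1$ the example has $a\le1/2$, and hence $a\ge c_s/3$. With $\sigma=1$, $\eta=1/2$ and $m=3$, formula (5.1) gives $q=12c_s$. The linear dependence on $c_s$ therefore cannot be improved. If $\kappa c_s\ge4$, then $a\ge1$, so the original method does need a threshold that is small relative to $1/\kappa$.

### 6.2. Steady Navier–Stokes equations

Let $\mathcal D\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $X$ be a closed subspace of the divergence-free fields in $H_0^1(\mathcal D)^n$, with $(z,v)=\int\nabla z:\nabla v$. This includes the continuous problem and the Scott–Vogelius discretizations used in [12]. Write $b(u,z,v)=\int(u\cdot\nabla z)\cdot v$, and let $C_b$ be the norm of this trilinear form on $H_0^1(\mathcal D)^n$.

Let $u^*\in H^1\cap L^\infty$ be divergence-free, with $\|u^*\|_\infty\le U$. Suppose that it solves

$$
\nu(u^*,v)+b(u^*,u^*,v)=\langle\ell,v\rangle\quad\text{for all }v\in X,
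$$

for a viscosity $\nu>0$ and a forcing $\ell$. Its boundary values need not vanish. The solution is *nonsingular* if $z=0$ is the only element of $X$ with

$$
\nu(z,v)+b(u^*,z,v)+b(z,u^*,v)=0\quad\text{for all }v\in X.
$$

The Picard map on $u^*+X$ is defined by

$$
\nu(g(u),v)+b(u,g(u),v)=\langle\ell,v\rangle\quad\text{for all }v\in X.
$$

It is well defined by the Lax–Milgram lemma, since $b(u,v,v)=0$.

**Corollary 6.2.** At a nonsingular solution, the Picard map (translated to $X$) satisfies Assumption 2.1 for some $\sigma>0$, with

$$
\kappa=\frac{C_{\mathcal D}U}{\nu},\qquad s_j=\kappa j^{-1/n},\qquad R=\frac{\nu}{C_b},\qquad \hat\kappa=\frac{3\kappa C_b}{\nu}.
$$

Here $C_{\mathcal D}$ depends only on the domain. Consequently Algorithm 2.2, with constant threshold and any depths $m\le m_k\le\infty$, converges locally with factor at most

$$
\frac{2\kappa(1+2\kappa)}{\sigma\eta}\max\big\{c_s,\ (e/m)^{1/n}\big\},
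$$

whenever this number is less than one. The radius and the constants are uniform over all discretizations with common bounds $U$ and $\sigma$.

*Proof.* Define $M$ by

$$
\nu(Mz,v)+b(u^*,Mz,v)=-b(z,u^*,v)\quad\text{for all }v\in X.
$$

Integration by parts gives $|b(z,u^*,v)|\le U\|z\|_{L^2}\|v\|$. Testing with $v=Mz$ then shows that $\|Mz\|\le\nu^{-1}U\|z\|_{L^2}$.

Extension by zero to a cube and the min-max principle bound the singular values of the embedding $X\to L^2$ by $C_{\mathcal D}j^{-1/n}$. This gives the stated $s_j$. Nonsingularity says that $I-M$ is injective, so $\sigma>0$ by the Fredholm alternative.

Let $x,y$ lie within $R$ of $u^*$. The difference $h=g(x)-g(y)$ satisfies

$$
\nu(h,v)+b(x,h,v)=-b(x-y,g(y),v).
$$

Taking $y=u^*$ gives $\|g(x)-u^*\|\le\kappa\|x-u^*\|$. For general $y$, split $g(y)=u^*+(g(y)-u^*)$ to obtain $\|h\|\le2\kappa\|x-y\|$.

The remainder $\tilde h=h-M(x-y)$ satisfies

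$$
\nu(\tilde h,v)+b(u^*,\tilde h,v)=-b(x-u^*,h,v)-b(x-y,g(y)-u^*,v).
$$

Testing with $v=\tilde h$ gives the first condition of Assumption 2.1 with the stated $\hat\kappa$.

Finally, $m!\ge(m/e)^m$ implies $\bar s_m\le\kappa(e/m)^{1/n}$, and Theorem 5.1 applies. ∎

No small-data condition is imposed, and $u^*$ need not be stable under the time-dependent flow. Nonsingular steady states beyond a Hopf bifurcation are included.

## 7. Conclusion

Angle-filtered Anderson acceleration, with a test against stagnation, converges locally at every nondegenerate fixed point with compact derivative, once the threshold is small and the depth is large. The success of the optimization does not have to be assumed, and no upper limit on the depth is needed. The stagnation test can be omitted precisely when 1 lies outside the numerical range of the derivative.

The results concern the undamped iteration in exact arithmetic. The radius supplied by the proof may be very small, so it does not account for convergence from the distant initial guesses used in [12]. Two problems remain open: realistic estimates of that radius, and a dimension-independent theory for damped iterations, whose derivatives are not compact.

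## Appendix: proof of Lemma 2.4

If the test in [d] passes, all three bounds are immediate. Suppose it fails. Then $\hat w_k\neq0$, and its orthogonal projection onto $\operatorname{Range}E_k$ is nonzero. Let $y$ be that projection, normalized. The component of $y$ orthogonal to $\hat w_k$ has norm less than $\eta$. Since $\hat w_k\perp\operatorname{Range}F_k$, the projection of $y$ onto $\operatorname{Range}F_k$ also has norm less than $\eta$.

If the two ranges have equal dimension, let $Q_E$ and $Q_F$ be orthonormal bases for them. The square matrix $Q_F^*Q_E$ has a singular value below $\eta$, and so does its transpose. If instead $\operatorname{Range}E_k$ has smaller dimension, some unit vector of $\operatorname{Range}F_k$ is orthogonal to it. In either case

$$
\operatorname{dist}(u,\operatorname{Range}E_k)\ge\sqrt{1-\eta^2}\ge\sqrt3/2.
$$

Since $u\perp\hat w_k$, one has $\|w_k^\alpha\|=\sqrt2\|\hat w_k\|\le\sqrt2\|w_k\|$. The choice of sign gives

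$$
\operatorname{dist}(w_k^\alpha,\operatorname{Range}E_k)\ge\tfrac{\sqrt3}{2}\|\hat w_k\|=\sqrt{3/8}\,\|w_k^\alpha\|\ge\eta\|w_k^\alpha\|.
$$

Finally,

$$
\|F_k\gamma^k\|\le\|w_k-\hat w_k\|+\|\hat w_k\|=\Big(\sqrt{1-\theta_k^2}+\theta_k\Big)\|w_k\|\le\sqrt2\,\|w_k\|.\qquad∎
$$
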